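\documentclass[letterpaper,11pt]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bo}{\mathbf{1}}
\newcommand{\pf}{\noindent{\it Proof. }}
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{\bf A short proof of the transitions of random K-SAT on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof, for all $K\ge2$, of the results of Krishnamurthy and
Sumedha on K-SAT with random signs on a regular $d$-ary tree with fixed leaves.
As in their work, $d$ is treated as a real parameter in the recursions. One
recursion with non-negative coefficients gives all the integer moments of the
number of solutions. Its monotonicity shows that each moment has exactly one
critical value of $d$, and that these values increase strictly with the order of
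the moment. The critical clause densities on the random graph also increase
strictly. The fraction of solvable instances on the tree is found exactly, and
decays exponentially for $d>1$. The fixed points of its recursion are counted
using the convexity of a single rational function: a non-trivial one appears
continuously at $d=2$ for $K=2$, and with a jump for $K\ge3$. No step of the
proof is numerical or graphical.
\end{abstract}

\maketitle

\section{Introduction}

An instance of the K-satisfiability problem (K-SAT) consists of Boolean
variables and of clauses, each of which forbids one of the $2^K$ patterns on $K$
of the variables. A solution is an assignment that avoids all the forbidden
patterns. In random K-SAT, $\alpha N$ clauses are drawn at random on $N$
variables, and solutions cease to exist as $\alpha$ grows. This transition has
been studied through moments of the number of solutions \cite{TT,AM} and by the
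replica and cavity methods \cite{MZ,MMZ}. The cavity prediction has been proved
for large $K$ \cite{DSS}, and the existence of a limiting threshold for every
$K$ was established recently \cite{Car}.

Trees provide a setting in which such questions have exact answers. Krishnamurthy
and Sumedha \cite{KS} placed K-SAT on a regular $d$-ary tree with fixed leaves,
and found the following.
\begin{enumerate}
\item[(i)] The moments of the number of solutions can be calculated exactly.
Each diverges below a critical value of $d$ and decays above it, and different
moments have different critical values. The random graph behaves similarly.
\item[(ii)] The fraction of solvable instances can be calculated exactly, and
decays to $0$ for every $d>1$.
\item[(iii)] The recursion for this fraction acquires a non-trivial fixed point,
which describes a transition in the interior of the tree. It is continuous for
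$K=2$, where it occurs at $d=2$, and discontinuous for $K\ge3$.
\end{enumerate}
Their paper has no formal theorem, and we take (i)--(iii) together as its main
result. They derive the first two moments separately for $K=2$ and $K=3$, state
the second-moment recursion for general $K$, and locate its critical value
numerically. The fixed points in (iii) are read from graphs. The later papers
\cite{SKS,KS2} apply these recursions to other ensembles and to the Bethe
lattice. We know of no earlier proof of (i) for all moments, or of (iii) for all
$K$.

Here we prove (i)--(iii) for every $K\ge2$ and every positive integer moment.
Two observations keep the proof short. First, the moments obey one recursion
that is monotone and homogeneous. Their critical values can therefore be
obtained by comparing orbits, without solving for any ratio of moments or
finding any fixed point. Second, the recursion in (iii) takes the form
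$\phi(Q_{n+1})=d\,\phi(Q_n^{K-1}/2)$, and its fixed points are controlled by a
sum of powers with positive coefficients, which is convex term by term.

Several of the tools are borrowed. Recording $m$ assignments by a vector in
$\{0,1\}^m$ at each variable is the replica description of Monasson and Zecchina
\cite{MZ,MZ2}. Our treatment of doubly exponential growth is the classical one
\cite{AS}. Rolle's theorem is a standard way to count fixed points; see
\cite{XOR} for its use in XORSAT. Section \ref{sec:prob} is a shortened form of
the argument in \cite{KS}, and the ratio on which $\phi$ is based appears in
\cite{KS2}. No result of these papers is assumed.

Section \ref{sec:model} fixes the notation. Sections \ref{sec:mom},
\ref{sec:prob} and \ref{sec:fp} prove (i), (ii) and (iii) respectively, and
Section \ref{sec:sum} discusses the scope of the results.

\section{The Model}
\label{sec:model}

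Fix $K\ge2$, and put $k=K-1$ and $b=kd$. A tree of depth $0$ is a single leaf.
In a tree of depth $n+1$ the root belongs to $d$ clauses, and each of these
contains $k$ further variables, which are the roots of disjoint trees of depth
$n$. We call a clause at the root, together with its $k$ subtrees, a
{\it branch}. Every occurrence of a variable in a clause is negated
independently with probability $1/2$. A choice of these signs is a
{\it realization}, and $\av{\cdot}$ denotes the average over realizations. The
leaves have fixed values, which leaves $N_n=1+b+\dots+b^{n-1}$ free variables.

Let $F_n$ and $G_n$ count the solutions in which the root is $0$ and $1$
respectively, and let $Z_n=F_n+G_n$. Flipping the value of a leaf together with
the sign of its edge changes nothing. For $n\ge1$ the law of $(F_n,G_n)$ is
therefore the same for all boundary values, and we may choose the leaves by
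independent fair coins. Then $Z_0=1$. Flipping all the signs at the root shows
that $F_n$ and $G_n$ have the same law.

The tree exists only for integer $d$. For real $d>1$ we follow \cite{KS} and
define all quantities by the recursions derived below. The proofs cover this
case as well.

\section{Recursion Relations for the moments for arbitrary $K$}
\label{sec:mom}

Fix an integer $m\ge1$. The quantity $Z_n^m$ counts $m$-tuples of solutions,
which we call replicas. For $s\in\{0,1\}^m$, let $h_n(s)$ be the average number
of such tuples whose values at the root form the vector $s$. Thus
$h_n(s)=\av{F_n^{m-j}G_n^j}$ if $s$ has $j$ ones, and
$\av{Z_n^m}=\sum_s h_n(s)$. We write $\bz,\bo$ for the two constant vectors.

Suppose that the variables of a clause carry the vectors $s_0,\dots,s_k$, and
that the $m$ replicas show $\nu$ distinct patterns on this clause. The forbidden
pattern is uniformly random, so all the replicas satisfy the clause with
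probability
\[
w(s_0,\dots,s_k)=1-2^{-K}\nu .
\]
Once $s$ is given, the count is a product over $d$ independent branches. Hence
\begin{equation}
\label{eq:h}
h_{n+1}(s)=\big[Th_n(s)\big]^d,\qquad
Th(s)=\sum_{s_1,\dots,s_k}w(s,s_1,\dots,s_k)\,h(s_1)\cdots h(s_k).
\end{equation}
At the boundary $h_0(\bz)=h_0(\bo)=1/2$, and $h_0$ vanishes elsewhere. The first
step gives
\begin{equation}
\label{eq:h1}
h_1(s)=(1-2^{-K})^d\ \text{ if $s$ is constant},\qquad
h_1(s)=(1-2^{1-K})^d\ \text{ otherwise}.
\end{equation}
This determines every moment for every $K$.

\subsection{First and second moments}

For $m=1$ the weight is constant, so
$\av{Z_{n+1}}=2(1-2^{-K})^d\av{Z_n}^b$. Therefore
\begin{equation}
\label{eq:first}
\av{Z_n}=\big[2(1-2^{-K})^d\big]^{N_n},
\end{equation}
with critical value $d_1=-\log2/\log(1-2^{-K})>2$. For $m=2$ the weight is
$1-2^{-k}$, increased by $2^{-K}$ if the replicas agree on the whole clause. So
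Eq.~(\ref{eq:h}) reads
\[
\av{F_{n+1}G_{n+1}}=U_n^d,\qquad
\av{F_{n+1}^2}=\Big(U_n+\tfrac12\av{F_n^2}^k\Big)^d,
\]
where $U_n=(2^k-1)\big(\av{F_n^2}+\av{F_nG_n}\big)^k$. For $K=2$ and $3$ these
are the equations derived in \cite{KS}.

\subsection{Critical values of $d$}

\begin{theorem}
\label{th:mom}
For all integers $K\ge2$, $m\ge1$ and all real $d>1$ there is a number
$\kappa_m(d)$ such that
\[
\av{Z_n^m}=\exp\big(\kappa_m(d)N_n+O(1)\big)\qquad(n\to\infty).
\]
For each $K$ there are critical values $d_1<d_2<\cdots$, tending to infinity,
such that $\kappa_m(d)$ is positive for $d<d_m$, zero at $d=d_m$ and negative
for $d>d_m$.
\end{theorem}

\pf
{\it The growth rate.} Put $x_n=h_n(\bz)$. A constant vector at the root
minimizes $\nu$, so $x_n=h_n(\bo)=\max_s h_n(s)$ and
$x_n\le\av{Z_n^m}\le2^mx_n$. The sum $Th_n(\bz)$ has $2^{mk}$ terms, each at
most $x_n^k$. The $2^k$ terms in which every $s_i$ is constant already
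contribute $(2^k-\frac12)x_n^k>x_n^k$. Hence
\[
\log x_{n+1}=b\log x_n+\gamma_n,\qquad 0<\gamma_n\le mb\log2 .
\]
Dividing by $b^{n+1}$ and summing, we see that
$\lambda_m(d)=\lim b^{-n}\log x_n$ exists and that, for every $n$,
\begin{equation}
\label{eq:key}
0<b^n\lambda_m(d)-\log x_n\le\frac{mb\log2}{b-1}.
\end{equation}
The convergence is locally uniform in $d>1$, so $\lambda_m$ is continuous. Since
$b^n=(b-1)N_n+1$, the first assertion holds with $\kappa_m=(b-1)\lambda_m$.

{\it Increasing $d$.} We claim that if $\lambda_m(d)\le0$ and $d'>d$, then
$\lambda_m(d')<0$. Mark the quantities at $d'$ with a prime. By
Eq.~(\ref{eq:key}) we have $h_n\le1$ for all $n$, and so also $Th_n\le1$. If
$h'_n\le t\,h_n$ with $t\le1$, then $Th'_n\le t^k\,Th_n\le1$, which gives
\[
h'_{n+1}=(Th'_n)^{d'}\le(Th'_n)^d\le t^b\,h_{n+1}.
\]
By Eq.~(\ref{eq:h1}), $h'_1\le t\,h_1$ for some $t<1$. Thus
$x'_n\le t^{b^{n-1}}\to0$, and Eq.~(\ref{eq:key}) at $d'$ forces
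$\lambda_m(d')<0$.

{\it Increasing $m$.} We claim that $\lambda_{m+1}(d)>\lambda_m(d)$. Let $h^+_n$
be the solution of Eq.~(\ref{eq:h}) for $m+1$ replicas, and let $\hat s$ be
$s\in\{0,1\}^m$ with its last coordinate repeated. Repeating a replica does not
change $w$. Keeping only those terms of $Th_n^+(\hat s)$ in which every vector
has the form $\hat s_i$, we get
\[
h^+_n(\hat s)\ge t\,h_n(s)\ \text{ for all }s
\quad\Longrightarrow\quad
h^+_{n+1}(\hat s)\ge t^b\,h_{n+1}(s)\ \text{ for all }s .
\]
By Eq.~(\ref{eq:h1}) the hypothesis holds at $n=1$ with $t=1$. At this step we
discard the term with $s_1=(0,\dots,0,1)$ and all the other $s_i=\bz$. It is
positive, because $h_1^+>0$ and $\nu\le3<2^K$. So the hypothesis holds at $n=2$
with some $t>1$, and iterating gives
$\lambda_{m+1}\ge\lambda_m+b^{-2}\log t$.

{\it Conclusion.} For $1<d<d_1$ we have $\lambda_m\ge\lambda_1>0$. For large
$d$, Eq.~(\ref{eq:key}) with $n=1$ gives $\lambda_m<0$, because
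$\log x_1=d\log(1-2^{-K})\to-\infty$. Hence $\lambda_m$ has a zero $d_m$. By the
first claim $\lambda_m$ is positive before $d_m$ and negative after it, and by
the second $d_{m+1}>d_m$. Finally, $w(\bz,\cdot)\ge1/2$ and $h_1\ge2^{-d}$, so
$Th_1(\bz)\ge2^{(m-d)k-1}$. For $d\le m-1$ this gives $x_2\ge1$, and hence
$\lambda_m>0$. So $d_m>m-1$.
\epf

For $d=1$ all the moments diverge, by Eq.~(\ref{eq:first}) and
$Z_n^m\ge Z_n$.

\subsection{Comparison with the random graph}

Now let $Z$ count the solutions of $\lfloor\alpha N\rfloor$ independent clauses
on $N$ variables, each formed from $K$ independent uniform literals. This is the
ensemble of the overlap formula used in \cite{KS,AM}.

\begin{theorem}
\label{th:graph}
For each $K\ge2$ there are densities $\alpha_1<\alpha_2<\cdots$ such that
$\av{Z^m}$ grows exponentially in $N$ for $\alpha<\alpha_m$ and decays
exponentially for $\alpha>\alpha_m$.
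\end{theorem}

\pf
Given $m$ assignments, let $\rho(s)$ be the fraction of variables that carry the
vector $s$. They all satisfy a random clause with probability
$W(\rho)=\sum w(s_0,\dots,s_k)\rho(s_0)\cdots\rho(s_k)$. We have
$0<W\le1-2^{-K}$, the lower bound because $w(s,\dots,s)>0$. There are
polynomially many $\rho$, and each arises from $e^{NE(\rho)+O(\log N)}$ tuples,
where $E(\rho)=-\sum\rho\log\rho$. Therefore
\[
\lim_{N\to\infty}N^{-1}\log\av{Z^m}=\max_\rho\big[E(\rho)+\alpha\log W(\rho)\big],
\]
the maximum being over probability vectors on $\{0,1\}^m$. This changes sign at
$\alpha_m=\max_\rho E(\rho)/|\log W(\rho)|$. Take a maximizer and repeat the
last replica, which changes neither $E$ nor $W$. Then move a mass $\epsilon$
from an occupied vector to an unoccupied one. This raises $E$ by
$\epsilon\log(1/\epsilon)+O(\epsilon)$ and changes $\log W$ by $O(\epsilon)$.
Taking $\epsilon$ small gives $\alpha_{m+1}>\alpha_m$.
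\epf

Requiring the variables of a clause to be distinct changes $W$ by $O(1/N)$
uniformly in $\rho$, and so gives the same $\alpha_m$.

\section{Recursion relations for the probability that a realization has a
solution}
\label{sec:prob}

Let $S_n$ be the probability that $Z_n>0$, and let $Q_n$ be the conditional
probability that $F_n=0$ given $Z_n>0$. Thus $S_0=1$ and $Q_0=1/2$. For $n\ge1$,
let $P_n(j)$ be the probability that the root can take exactly $j$ values, given
that the $b$ subtrees below it are all solvable.

In a tree of depth $n+1$ this condition has probability $S_n^b$, and it leaves
the subtrees and the signs above them independent. Each child of the root is
then forced to falsify its literal with probability $Q_n$. So each branch
independently forbids the root value $0$ with probability $Q_n^k/2$, forbids the
value $1$ with the same probability, and otherwise forbids neither. The root can
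take a given value with probability $A_n$, and both values with probability
$B_n$, where
\[
A_n=(1-Q_n^k/2)^d,\qquad B_n=(1-Q_n^k)^d .
\]
It follows that $P_{n+1}(2)=B_n$, $P_{n+1}(1)=2(A_n-B_n)$, and
\begin{equation}
\label{eq:Q}
P_{n+1}(0)=1-2A_n+B_n,\qquad
Q_{n+1}=\frac{A_n-B_n}{2A_n-B_n},\qquad
S_{n+1}=S_n^b\,\big(1-P_{n+1}(0)\big).
\end{equation}

\begin{theorem}
\label{th:sat}
For $K\ge2$ and any fixed values of the leaves, the fraction of solvable
realizations is
\[
S_n=\prod_{j=1}^n\big(1-P_j(0)\big)^{b^{n-j}},
\]
with $P_j(0)$ given by Eq.~(\ref{eq:Q}) and $Q_0=1/2$. It equals $1$ for $d=1$,
and decays exponentially in $N_n$ for every $d>1$.
\end{theorem}

\pf
Iterating Eq.~(\ref{eq:Q}) gives the product. For $d=1$ every $P_j(0)$ vanishes.
For $d>1$, strict convexity of $t\mapsto t^d$ gives $2A_n\le1+B_n$, with
equality only if $Q_n=0$. So all $P_j(0)\ge0$ and $P_1(0)>0$. Hence
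$S_n\le(1-P_1(0))^{b^{n-1}}$, and $b^{n-1}\ge(1-1/b)N_n$.
\epf

The derivation of Eq.~(\ref{eq:Q}) also applies for any $Q_0\in[0,1/2]$, if each
leaf is independently fixed to $0$ or to $1$ with probability $Q_0$ each, and is
otherwise left free.

\section{Fixed point analysis}
\label{sec:fp}

As in \cite{KS}, the interior of the infinite tree is described by the limit of
Eq.~(\ref{eq:Q}) as $n\to\infty$. Let $d>1$. By the convexity just used, the
limit of $P_n(0)$ is positive exactly when the limit of $Q_n$ is positive.

Eq.~(\ref{eq:Q}) gives $(1-Q_{n+1})/(1-2Q_{n+1})=A_n/B_n$. Taking logarithms,
\begin{equation}
\label{eq:phi}
\phi(Q_{n+1})=d\,\phi(Q_n^k/2),\qquad \phi(t)=\log\frac{1-t}{1-2t}.
\end{equation}
The function $\phi$ increases from $0$ to $\infty$ on $[0,1/2)$, and
$\phi(t)\sim t$ at $0$. The map $Q_n\mapsto Q_{n+1}$ is therefore continuous and
increasing from $[0,1/2]$ to $[0,1/2)$, and it fixes $0$. Its non-zero fixed
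points are the solutions of
\[
D(Q)=d,\qquad\text{where}\quad D(Q)=\frac{\phi(Q)}{\phi(Q^k/2)},\quad 0<Q<\tfrac12 .
\]

\begin{theorem}
\label{th:fp}
Let $d>1$ and $Q_0\in[0,1/2]$.
\begin{enumerate}
\item[(a)] Let $K=2$. For $d\le2$ the only fixed point is $0$, and $Q_n\to0$.
For $d>2$ there is exactly one other fixed point $Q_+$, and $Q_n\to Q_+$
whenever $Q_0>0$. Moreover $Q_+\to0$ as $d\downarrow2$.
\item[(b)] Let $K\ge3$. Then $D$ has a minimum $d_c>1$, attained at a unique
point $Q_c>0$. For $d<d_c$ the only fixed point is $0$, and $Q_n\to0$. For
$d=d_c$ the only other fixed point is $Q_c$. For $d>d_c$ there are exactly two
others, $Q_-<Q_c<Q_+$, with $Q_n\to0$ if $Q_0<Q_-$ and $Q_n\to Q_+$ if
$Q_0>Q_-$.
\end{enumerate}
For fixed leaves ($Q_0=1/2$), $Q_n$ tends to the largest fixed point. Its limit
thus leaves $0$ continuously at $d=2$ for $K=2$, and jumps from $0$ to $Q_c$ at
$d=d_c$ for $K\ge3$.
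\end{theorem}

\pf
Put $H(Q)=\phi(Q)-d\,\phi(Q^k/2)$, so that $H(0)=0$ and $H\to+\infty$ as
$Q\to1/2$. By Eq.~(\ref{eq:phi}), the map moves $Q$ down where $H>0$ and up
where $H<0$. Since the map is continuous and increasing, every orbit converges
monotonically to the nearest fixed point in its direction of motion. It
therefore suffices to find the sign of $H$.

From $\phi'(t)=1/[(1-t)(1-2t)]$ we get
\[
H'(Q)=\frac1{(1-Q)(1-2Q)}-\frac{b\,Q^{k-1}}{(2-Q^k)(1-Q^k)} .
\]
On $(0,1/2)$ this has the sign of $R(Q)-b$, where
\begin{equation}
\label{eq:R}
R(Q)=\big(1+Q^{-1}+\dots+Q^{1-k}\big)\,\frac{2-Q^k}{1-2Q}.
\end{equation}
The last factor has positive Taylor coefficients, namely $2^{j+1}$ for $j<k$ and
$2^{j+1}-2^{j-k}$ for $j\ge k$. So $R$ is a sum of integer powers of $Q$ with
positive coefficients, and is strictly convex. Hence $H'$ has at most two zeros
in $(0,1/2)$. By Rolle's theorem and $H(0)=0$, so does $H$.

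(a) Here $b=d$, and $R=(2-Q)/(1-2Q)$ increases from $2$ to $\infty$. For $d\le2$
this gives $H'>0$, and so $H>0$. For $d>2$, $H$ first decreases and then
increases, so it is negative up to a unique zero $Q_+$ and positive after it.
For any fixed $Q\in(0,1/2)$, the inequality $H(Q)>0$ at $d=2$ persists for $d$
slightly above $2$, and then $Q_+<Q$. So $Q_+\to0$ as $d\downarrow2$.

(b) Here $D>1$, and $D\to\infty$ at both ends of $(0,1/2)$. So $D$ attains a
minimum $d_c>1$ at some $Q_c$. The sign of $H$ is that of $D-d$. For $d<d_c$ we
have $H>0$. For $d>d_c$, $H$ is positive near both ends and negative at $Q_c$.
It therefore has exactly two zeros, and its signs are $+,-,+$. For $d=d_c$ we
have $H\ge0$ and $H(Q_c)=0$. If there were a second zero in $(0,1/2)$, then $H'$
would vanish at both zeros and at a point between them, which is impossible.
\epf

As an illustration, take $K=3$. Then
$d_c\le D(1/3)=\log2/\log(17/16)<11.44$. For $d=34/3$ we have
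$R(1/4)<R(1/3)=b$, so the only local minimum of $H$ in $(0,1/2)$ is at $1/3$,
where $H$ is positive. Hence $11.33<d_c<11.44$, which refines the graphical
estimate $11.5$ of \cite{KS}.

\section{Summary and Discussion}
\label{sec:sum}

Theorems \ref{th:mom} and \ref{th:graph} prove (i), Theorem \ref{th:sat} proves
(ii), and Theorem \ref{th:fp} proves (iii), in each case for all $K\ge2$. The
critical values of the moments come from the positivity of the coefficients in
Eq.~(\ref{eq:h}), and the count of fixed points from the positivity of those in
Eq.~(\ref{eq:R}). The second formula also explains the order of the transition.
Negative powers of $Q$ occur in $R$ exactly when $K\ge3$. They make $H$ positive
near $0$ for every $d$, so that a new fixed point cannot grow out of the origin.

We have not recomputed the numerical tables or simulations of \cite{KS}. The
closeness of $d_c/K$ to the cavity threshold of \cite{MMZ} is offered there as a
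numerical observation, and we make no claim about it. For computing the $d_m$,
Eq.~(\ref{eq:key}) supplies a stopping rule: $d<d_m$ if and only if some
$x_n\ge1$, and $d>d_m$ if and only if some $x_n<2^{-mb/(b-1)}$.

\end{document}
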